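# An Inverse-Ackermann Budget Bound for Pure Equilibria in the Contest Game with Unknown Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *contest game* of Mavronicolas and Spirakis, each of $n$ players picks one of $Q$ *qualities* for a review, bears a *cost* and receives a non-negative *payment*. They prove that *player-invariant* and *oblivious* payments yield a pure Nash equilibrium whatever the costs are. We measure how much can be gained by using any other payments with this property.

Payments are fixed without knowledge of the costs, which are arbitrary monotone functions of quality. A player *affords* a quality if it costs her less than one unit more than the lowest quality does. Let $B_r$ be the least budget with which a pure Nash equilibrium always exists and the best review in every such equilibrium reaches each quality that $r$ players afford. For all $n\ge\max\{2,r\}$, we prove:

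- Payments with an exact potential, which include all those covered by the above existence theorem, need a budget linear in $Q$ for each fixed $r$. For $r=1$ nothing else helps: $B_1=Q-1$.
- $B_2=2\alpha(Q)\pm O(1)$, where $\alpha$ is the inverse Ackermann function. The lower bound holds for all payments, even player-specific ones, and already for two anonymous players. The upper bound uses player-invariant payments that are monotone in a player's own quality.
- For $r\ge3$, we have $2-4r/Q\le B_r\le2$.

## 1 Introduction

An agency that crowdsources reviews announces its payments before it knows what reviewing costs. It would like the resulting game to have a pure Nash equilibrium, and it would like every such equilibrium to contain a good review. These goals conflict. Awarding everything to the best review creates strong competition but can destroy pure equilibria. Giving each quality its own prize preserves them but spreads the budget thin.

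Mavronicolas and Spirakis [15, Theorem 1] prove existence for payments of the second kind, for all skills and all skill-effort functions. Their counterexamples show that neither of their two hypotheses on the payments can simply be deleted. This leaves open whether some other payments have the same existence guarantee and much better incentives. We construct such payments and prove that, for matching the second-best reviewer, their budget is optimal up to an additive constant.

### 1.1 The Contest Game with Unknown Costs

There are $n\ge2$ players and $Q\ge2$ qualities, with *efforts* $0\le f_1<\dots<f_Q$. Player $i$ has a *skill* $s_i$. Quality $q$ costs her $\Lambda(s_i,f_q)$, where the *skill-effort function* $\Lambda$ is monotone in both arguments and $\Lambda(\cdot,0)=0$. Only cost differences affect equilibria, so we work with
$$c_i(q)=\Lambda(s_i,f_q)-\Lambda(s_i,f_1).$$
Thus $c_i$ is non-decreasing and $c_i(1)=0$. This covers both voluntary participation ($f_1=0$) and mandatory participation ($f_1>0$).

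A *payment scheme* $P$ consists of functions $P_i:[Q]^n\to\mathbb R_{\ge0}$ that do not depend on the skills or on $\Lambda$. Its *budget* is $\max_{\mathbf q}\sum_iP_i(\mathbf q)$. The utility of player $i$ in the quality vector $\mathbf q$ is $P_i(\mathbf q)-c_i(q_i)$. In a *pure Nash equilibrium*, no player gains by changing only her own quality.

A scheme is *player-invariant* if players with equal qualities are paid equally. It is *oblivious* if a player's payment depends only on her quality and on how many players choose it. An *exact potential* [16] for $P$ is a function $\Phi$ that changes by the same amount as $P_i$ whenever only $q_i$ changes. In that case $\Phi-\sum_ic_i$ is an exact potential for the utilities.

The *top quality* of $\mathbf q$ is $\max_iq_i$. Player $i$ is *active* if $q_i\ge2$, and she *affords* $k$ if $c_i(k)<1$. We write $\kappa_i$ for the largest quality she affords.

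**Definition 1.** A scheme is *stable* if, for all skills and all $\Lambda$, the game has a pure Nash equilibrium. It is *$r$-competitive* if, for all skills and all $\Lambda$, every pure Nash equilibrium has top quality at least $k$ whenever $r$ players afford $k$. For $r\le n$, let $B_r=B_r(n,Q)$ be the infimum of the budgets of stable, $r$-competitive schemes.

In [15] the budget is normalized to $1$. Under that normalization, $1/B_r$ is the best cost threshold below which a quality within reach of $r$ players can be guaranteed.

Our upper bounds hold for arbitrary non-decreasing $c_1,\dots,c_n$. Our lower bounds use only the following games. Let $B$ be an upper bound on the budget, and let $c$ be strictly increasing with $c(1)=0$. In the game $\Gamma_r(c)$, the *contestants* $1,\dots,r$ have cost $c$. All other players have cost $c(q)+(B+1)(q-1)$, so quality $1$ is strictly dominant for them. This is a contest game for any efforts: give the contestants skill $1$ and the others skill $2$, and interpolate the values
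$$\Lambda(s,f_q)=sf_1+c(q)+(s-1)(B+1)(q-1)$$
linearly in the effort. If $n=r$, the players are *anonymous*, that is, equally skilled.

We use the following version of Ackermann's hierarchy on positive integers, where a superscript denotes iteration:
$$F_0(s)=s+1,\qquad F_{k+1}(s)=F_k^{(s)}(s+1),\qquad \alpha(Q)=\min\{k:F_k(1)\ge Q\}.$$
Then $F_k(s)$ increases in both $k$ and $s$, with $F_1(s)=2s+1$ and $F_2(s)=2^s(s+2)-1$. Finally, $H_r=1+\frac12+\dots+\frac1r$ with $H_0=0$, and $\mathbf 1\{\cdot\}$ denotes an indicator.

### 1.2 Results

*How large a budget does guaranteed existence require? Do potential arguments reach this budget?* The answers depend on $r$.

- Every $r$-competitive scheme with an exact potential has budget at least $(Q-1)/H_r$ (Theorem 2). This applies to all player-invariant and oblivious schemes. It also yields $B_1=Q-1$ (Corollary 3).

- Our main result is
$$2\alpha(Q)-14\;\le\;B_2\;\le\;2\alpha(Q)+131$$
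for all $n,Q\ge2$ (Theorems 4 and 6). So for $r=2$ the linear budget can be reduced enormously, but not to a constant. Below the lower bound, every stable scheme fails badly: for some costs, it has an equilibrium with top quality $b$ although two players afford quality $2^b$.

- For $3\le r\le n$, budget $2$ suffices, and this is optimal up to $4r/Q$ (Theorem 11).

The growth of $B_2$ comes from insisting on pure equilibria. Winner-take-all with budget $4$ is $2$-competitive, and in every mixed equilibrium it reaches the same benchmark with probability at least $1/2$ (Proposition 10).

The lower bounds concern the worst pure equilibrium. They use the freedom to choose $\Lambda$, which [15, Theorem 1] also allows, and we do not claim them for the product form $\Lambda(s,f)=sf$. The additive constants are not optimized.

### 1.3 Related Work and Comparison

The game of [15] generalizes that of Birmpas *et al.* [8]. For proportional allocation with three qualities and product costs, [8] gives an existence theorem and a constant-factor guarantee on total quality. With more qualities, proportional allocation need not have a pure equilibrium [15]. Bichler, Ghosh and Sahitaj [7] study the computation of its mixed equilibria under general costs. These works analyze given payments, whereas we optimize over all of them.

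The closest design problem is that of Anagnostides *et al.* [3], who also seek cost-independent payments with guaranteed and efficient pure equilibria. They obtain a constant price of anarchy for binary actions and monotone submodular values in large markets. For a single agent choosing among subsets of $m$ actions, they prove an $\Omega(m)$ lower bound for deterministic payments. Corollary 3 is an analogue of that bound in our setting. Their benchmark is the budgeted optimum rather than the second-best player.

In cost-sharing games, every distribution rule that always guarantees a pure equilibrium induces a potential game of a generalized weighted kind [10]. In our setting, restricting to exact potentials raises the budget from $\Theta(\alpha(Q))$ to $\Theta(Q)$.

Definition 1 is a requirement of Nash implementation type. The two-agent case is known to be special there [9, 17]. We borrow two ideas from Maskin [14]. One is that an equilibrium survives when each player's chosen action improves relative to her alternatives. The other is to let a third player challenge an agreement. Implementation with evidence is possible with two agents [5, 6], but the agents may send messages in addition to their evidence. In the contest game the only message is the costly quality itself, and this is what gives rise to $\alpha(Q)$.

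Lemma 5 is a monotone variant of the min-homogeneous sets of Kanamori and McAloon [11], and its nested intervals resemble those of Kojman and Shelah [12]. Lemma 7 is in the spirit of the inverse-Ackermann constructions for range queries [2, 19] and interval chains [1]. We prove both lemmas in full. To our knowledge, no bound of this kind was known for contest budgets.

## 2 Payments with an Exact Potential

We first determine the limits of the method behind [15, Theorem 1].

**Theorem 2.** *Let $P$ be $r$-competitive with budget $B$. Suppose that the $r$-player payments $P_i(\mathbf x,1,\dots,1)$, for $i\in[r]$ and $\mathbf x\in[Q]^r$, have an exact potential $\Phi$. Then $B\ge(Q-1)/H_r$.*

*Proof.* Let $V(k)$ be the maximum of $\Phi$ over $[k]^r$. We claim that $V(k)-V(k-1)\ge1$ for $2\le k\le Q$.

Otherwise, choose $\theta$ with $V(k)-V(k-1)<\theta<1$ and set
$$c(q)=\gamma(q-1)+\theta\,\mathbf 1\{q\ge k\}+(B+1)\,\mathbf 1\{q>k\}.$$
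Here $\gamma>0$ is small enough that $c(k)<1$ and $V(k)-\theta<V(k-1)-r\gamma Q$. Let $\mathbf x$ maximize $\Phi(\mathbf x)-\sum_ic(x_i)$ over $[k]^r$. By the choice of $\gamma$, no coordinate of $\mathbf x$ equals $k$. No deviation within $[k]$ is profitable, and every quality above $k$ is worse than quality $1$. So $(\mathbf x,1,\dots,1)$ is an equilibrium of $\Gamma_r(c)$ with top quality below $k$, although $r$ players afford $k$. This contradiction proves the claim, and hence $V(Q)-V(1)\ge Q-1$.

We now use a harmonic estimate as in [4]. If $\mathbf x$ has $\ell\ge1$ active players, one of them is paid at most $B/\ell$. Moving her to quality $1$ lowers $\Phi$ by at most $B/\ell$. Repeating this gives $V(Q)-V(1)\le H_rB$. ∎

**Corollary 3.** $B_1=Q-1$.

*Proof.* A one-player game always has an exact potential, so Theorem 2 gives $B_1\ge Q-1$.

For the converse, use the airport rule of Littlechild and Owen [13]:
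$$P_i(\mathbf q)=\sum_{q=2}^{q_i}\frac1{L_q},\qquad L_q=|\{j:q_j\ge q\}|.$$
The payments sum to $\max_iq_i-1\le Q-1$. Rosenthal's function $\sum_{q\ge2}H_{L_q}$ [18] is an exact potential, so the scheme is stable. If the top quality is below $k$, a player who moves to $k$ raises her payment by at least $1$. This is profitable if she affords $k$. ∎

The airport rule is $r$-competitive for every $r$. So, for fixed $r$, the best budget of a scheme with an exact potential is $\Theta(Q)$.

## 3 Arbitrary Payments and the Second-Best Player

### 3.1 Player-Specific Payments: The Lower Bound

The next theorem assumes no symmetry, monotonicity or potential.

**Theorem 4.** *Let $P$ have budget at most $B=2\alpha(Q)-14$, and suppose that every game $\Gamma_2(c)$ has a pure Nash equilibrium. Then some game $\Gamma_2(c')$ has a pure Nash equilibrium whose top quality $b$ satisfies $2^b\le Q$ and $c'(2^b)<1$. In particular, $B_2\ge2\alpha(Q)-14$.*

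*Proof.* We build a staircase cost such that a best response is never much more than one stair above the opponent. The two contestants then have similar costs in equilibrium, and we remove the stairs below both of them. The positions of the stairs come from the following lemma.

**Lemma 5 (Flat Chain Lemma).** *Let $m\ge0$, $s\ge3$ and $I=\{s,\dots,F_{m+2}(s)\}$. For each $t\in I$, let $\Psi_t:I\to[0,t/2]$ be non-decreasing. Then there are $s=t_0<\dots<t_m$ in $I$ such that, for all $0\le j<m$,*
$$t_{j+1}\ge F_2(t_j)\qquad\text{and}\qquad\Psi_{t_j}(t_m)-\Psi_{t_j}(t_{j+1})<1.$$

*Proof.* We use induction on $m$. The case $m=0$ is trivial. For $m\ge1$, put $z_0=s+1$ and $z_{\ell+1}=F_{m+1}(z_\ell)$, so that $z_s=F_{m+2}(s)$.

The $s-1$ increments $\Psi_s(z_{\ell+1})-\Psi_s(z_\ell)$ with $1\le\ell<s$ sum to at most $s/2<s-1$. Fix an $\ell$ whose increment is below $1$. The induction hypothesis, for $m-1$ and starting point $z_\ell$, gives $z_\ell=t_1<\dots<t_m\le z_{\ell+1}$ satisfying the conditions for $j\ge1$. The conditions for $j=0$ hold by the choice of $\ell$ and because $t_1\ge z_1\ge F_2(s)$. ∎

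*Step 1: Choosing the stairs.* Set
$$m=\alpha(Q)-5,\qquad\varepsilon=\frac1{2m},\qquad\eta=1-3\varepsilon,\qquad K=16m^2.$$
Since $B=2m-4\ge0$, we have $m\ge2$ and $\eta>0$.

For $k\ge2$ we have $F_{k+1}(3)\ge F_2(F_k(3))\ge4F_k(3)$. So $F_{m+2}(3)\ge39\cdot4^m\ge2K$, and therefore
$$F_{m+2}(2K)\le F_{m+2}(F_{m+2}(3))=F_{m+3}(2)=F_{m+4}(1)<Q.$$
Thus $I=\{2K,\dots,F_{m+2}(2K)\}$ is contained in $[Q]$.

For $i\in\{1,2\}$, let $M_{i,a}(q)$ be the largest payment that contestant $i$ can obtain with a quality at most $q$, when the other contestant chooses $a$ and everyone else chooses $1$. This function is non-decreasing in $q$ and takes values in $[0,B]$. For $s,t\in I$, define
$$\lambda(t)=\lfloor\log_2(t/K)\rfloor,\qquad \Psi_s(t)=\frac1\varepsilon\sum_{i=1}^2\ \sum_{1\le a\le s/K}M_{i,a}(\lambda(t)).$$
Then $\Psi_s(t)\le2m\cdot2\cdot(s/K)\cdot2m=s/2$.

Take $t_0,\dots,t_m$ from Lemma 5, and put $u_j=\lambda(t_j)$ and $v_j=2^{u_j}\le t_j/K$. Since $t_{j+1}\ge F_2(t_j)\ge K2^{t_j}$, we have $u_{j+1}\ge t_j>v_j$. Hence
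$$1=u_0<v_0<u_1<v_1<\dots<v_{m-1}<u_m<Q.$$
Every summand of $\Psi_{t_j}$ is non-decreasing, so the lemma also gives
$$M_{i,a}(u_m)-M_{i,a}(u_{j+1})<\varepsilon\qquad\text{for } i\in\{1,2\},\ 0\le j<m,\ a\le v_j.\tag{1}$$
With $\ell$ ranging over $0,\dots,m-1$, define
$$h(q)=\varepsilon\,|\{\ell:u_\ell<q\}|+\eta\,|\{\ell:v_\ell<q\}|+(B+1)\,\mathbf 1\{q>u_m\},$$
$$c(q)=h(q)+\varepsilon(q-1)/Q.$$

*Step 2: The contestants have similar costs.* Take an equilibrium of $\Gamma_2(c)$, and let $a\le b$ be the contestants' qualities. Quality $1$ guarantees non-negative utility, so each contestant is paid at least her cost. Thus $c(a)+c(b)\le B$, and in particular $b\le u_m$.

Let $j=|\{\ell:v_\ell<a\}|$. Then
$$h(a)\ge j(\varepsilon+\eta)=j(1-1/m).\tag{2}$$
Since $2h(a)\le2m-4$, we get $j\le m(m-2)/(m-1)<m-1$. So $j\le m-2$ and $a\le v_j$.

We claim that $b\le u_{j+1}$. Otherwise, let the contestant at $b$ move to her best-paid quality in $[u_{j+1}]$. By (1), she loses less than $\varepsilon$ in payment. She saves at least $\varepsilon$ in cost, because $j+1<m$. This contradicts equilibrium.

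It follows that $2^b\le v_{j+1}<u_m<Q$. By (2),
$$h(2^b)-h(a)\le(j+2)\varepsilon+(j+1)\eta-j(\varepsilon+\eta)=1-\varepsilon.\tag{3}$$

*Step 3: Removing the lower stairs.* Define
$$c'(q)=\max\{h(q)-h(a),0\}+\varepsilon(q-1)/Q.$$
This function is strictly increasing, with $c'(1)=0$. We have $c'(q)\ge c(q)-h(a)$ for every $q$, with equality at $a$ and $b$. So the contestants' equilibrium utilities rise by exactly $h(a)$, while the utility of any deviation rises by at most $h(a)$. The same quality vector is therefore an equilibrium of $\Gamma_2(c')$. By (3), $c'(2^b)<1$. Since $2^b>b$, the scheme is not $2$-competitive. ∎

### 3.2 Player-Invariant Payments: The Matching Upper Bound

**Theorem 6.** *For all $n,Q\ge2$, there is a stable, $2$-competitive and player-invariant scheme with budget at most $2\alpha(Q)+131$, in which each $P_i$ is non-decreasing in $q_i$.*

*Proof.* We add stipends to a winner-take-all prize. Certain low qualities serve as requests for particular higher ones. The runner-up is paid for making a request, and the winner is paid for meeting it. Each quality can carry only one request, so we arrange the requests along a graph with small out-degrees and very small depth.

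**Lemma 7.** *For $k\ge0$ and $s\ge1$, there is a directed graph $G(k,s)$ on $\{s,\dots,F_k(s)\}$, with every edge directed toward its larger end, such that:*

1. *$(s,F_k(s))$ is an edge.*
2. *Each vertex $u$ has out-degree at most $u+1$.*
3. *Each vertex $v<F_k(s)$ is reachable from $s$ by at most $k$ edges.*
4. *For each edge $(u,v)$ with $v>u+1$, there is a vertex $w$ such that $(u,w)$ and $(w,v)$ are edges.*

*Proof.* The graph $G(0,s)$ is a single edge. For $G(k+1,s)$, put $z_0=s+1$ and $z_{\ell+1}=F_k(z_\ell)$. Take the union of the graphs $G(k,z_\ell)$ for $0\le\ell<s$, and add the edges $(s,z_\ell)$ for $0\le\ell\le s$.

Property 1 holds since $z_s=F_{k+1}(s)$. Property 2 holds since $s$ has $s+1$ outgoing edges and every other vertex has outgoing edges in at most one piece. For Property 3, reach a vertex in $[z_\ell,z_{\ell+1})$ through $z_\ell$. For Property 4 and a new edge $(s,z_\ell)$ with $\ell\ge1$, take $w=z_{\ell-1}$. ∎

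*Step 1: Arcs between qualities.* Let $G=G(\alpha(Q),1)$ and $\sigma_t=12\cdot2^t$. An *arc* is a pair of integers, called its *source* and its *target*. There are two kinds:

- For each $j\ge1$, there is a *short arc* $(6j,\ 12j+2)$.
- If $(u,v)$ is the $j$-th edge of $G$ out of $u$, it has the *long arc* $(\sigma_u-6j+3,\ \sigma_v+6(v-u)-1)$.

Discard all arcs whose target exceeds $Q$.

Since $j\le u+1\le2^u$, the long arc of $(u,v)$ has its source strictly between $\sigma_{u-1}$ and $\sigma_u$. Its target lies strictly between $\sigma_v$ and $\sigma_{v+1}$. Modulo $6$, short sources, long sources, short targets and long targets are $0,3,2,5$, respectively. Consequently:

- All endpoints of arcs are distinct and at least $6$.
- The successor of a source is not an endpoint.

Write $D(a)$ for the target of the arc with source $a$, and note that $D(a)\ge a+2$. Define the *anchor* of a quality $y$ by
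$$A(y)=\begin{cases}a&\text{if }(a,y)\text{ is an arc},\\ y&\text{if }y\text{ is a source or }y=1,\\ y-1&\text{otherwise.}\end{cases}$$
Thus $A(y)\le y$, and $A(y)=1$ exactly when $y\le2$. Call $y$ *steep* for a cost function $c$ if $y=Q$ or $c(y+1)-c(A(y))\ge1$.

**Lemma 8.** *Let $c$ be non-decreasing with $c(1)=0$, let $y\in[Q]$, and suppose that no quality below $y$ is steep for $c$. Then:*

1. *$c(y)\le\alpha(Q)+47$.*
2. *If $y$ is a target, then $c(y)-c(A(y))\le36$.*

*Proof.* For $z<y$, we have $c(z+1)\le c(A(z))+1\le c(z)+1$. We draw two consequences. First,
$$c(x')\le c(x)+12\qquad\text{if }x\le x'\le\min\{2x,y\}.\tag{4}$$
For $x'\le14$ this follows from $x'-x\le7$. Otherwise, choose $j\ge1$ with $12j+3\le x'\le12j+14$. Then $6j\le x$, and the $j$-th short arc gives $c(x')\le c(12j+3)+11\le c(6j)+12$.

Second, if the long arc of $(u,v)$ has target $z<y$, then
$$c(\sigma_v)\le c(z+1)\le c(A(z))+1\le c(\sigma_u)+1.\tag{5}$$

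Part 1 is immediate if $y<\sigma_2=48$. Otherwise, choose $v\ge1$ with $\sigma_{v+1}\le y<\sigma_{v+2}$. Since $v<Q\le F_{\alpha(Q)}(1)$, there is a path from $1$ to $v$ in $G$ with at most $\alpha(Q)$ edges. Its long arcs have targets below $\sigma_{v+1}\le y$. By (5),
$$c(\sigma_v)\le c(24)+\alpha(Q)\le23+\alpha(Q).$$
Since $y<4\sigma_v$, two applications of (4) finish Part 1.

For Part 2, suppose first that the arc into $y$ is short or belongs to an edge $(u,u+1)$. Then $y\le8A(y)$, and three applications of (4) suffice. Otherwise it belongs to an edge $(u,v)$ with an intermediate vertex $w$ as in Lemma 7. The long arc of $(u,w)$ has its target below $\sigma_{w+1}\le\sigma_v<y$. The long arc of $(w,v)$ has its target below $y$ because $v-w<v-u$. So (4) and (5) give
$$c(y)\le c(\sigma_v)+12\le c(\sigma_u)+14\le c(A(y))+26.\qquad∎$$

*Step 2: The payments.* Let $\mu=\alpha(Q)+47$, and define
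$$p(x,y)=\mathbf 1\{x>y\}+\mu\cdot\mathbf 1\{x\ge A(y)\ge2\}+36\cdot\mathbf 1\{y\text{ is a source and }x\ge D(y)\}.$$
With $y_i=\max_{j\ne i}q_j$, set
$$P_i(\mathbf q)=\begin{cases}p(q_i,y_i)&\text{if at most one player other than }i\text{ is active},\\ \mathbf 1\{q_i>y_i\}&\text{otherwise.}\end{cases}$$
This scheme is player-invariant, and $P_i$ is non-decreasing in $q_i$.

Inactive players are paid nothing. If at least three players are active, the total payment is at most $1$. Otherwise at most two players receive $\mu$, and the other two terms go only to a player who is alone at the top. So the budget is at most $2\mu+37=2\alpha(Q)+131$.

Suppose that two players afford $k$ and the top quality is below $k$. One of the two has $q_i\le y_i$. Moving to $k$ raises her payment by at least $1$ and her cost by less than $1$. Hence the scheme is $2$-competitive.

*Step 3: Stability.* We begin with two players.

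**Lemma 9.** *For any non-decreasing costs $c_1,c_2$ that vanish at $1$, the two-player game with payments $p$ has a pure Nash equilibrium of the following form. One player chooses a quality $b$, the other chooses $A(b)$, and $b$ is steep for the latter.*

*Proof.* Let $y$ be the least quality that is steep for either player, say for player 2. Lemma 8 applies to both players at $y$. We record two facts about responses to a quality $z$ with $A(z)\le y$.

**(R1)** *Each player has a best response to $z$ among $A(z)$, $z+1$ and $D(z)$, omitting those that are undefined or exceed $Q$.*

The function $p(\cdot,z)$ can jump only at these points, and costs are non-decreasing. So the only further candidate is quality $1$, which has utility $0$. If $A(z)\ne1$, then $A(z)$ pays $\mu$ and costs at most $c_i(y)\le\mu$, so it is at least as good.

**(R2)** *If $z$ is not a source and is steep for player $i$, then $A(z)$ is a best response of player $i$ to $z$.*

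This follows from (R1) and the identity
$$p(z+1,z)-p(A(z),z)=1,\tag{6}$$
which holds for every $z<Q$.

Now put $a=A(y)$. There are two cases.

*Case 1: $y$ is a target.* Then $A(a)=a$ and $D(a)=y$. Against $a$, quality $y$ pays at least $36$ more than $a$ or $a+1$ does. By Lemma 8, it costs player 1 at most $36$ more. By (R1), $y$ is a best response of player 1 to $a$. By (R2), $a$ is a best response of player 2 to $y$. Take $b=y$.

*Case 2: $y$ is not a target.* Then $a\in\{y-1,y\}$ and $a<Q$. Let $Z$ consist of $a+1$ and, if $a$ is a source, also $D(a)$.

The quality $a+1$ is not an endpoint. Indeed, either it equals $y$, which is then neither a source nor a target, or it equals $2$, or it succeeds a source. Thus every $z\in Z$ is not a source and satisfies $A(z)=a$ and $z\ge y$. Every $z\in Z$ is also steep for player 2, since either $z=Q$ or
$$c_2(z+1)-c_2(a)\ge c_2(y+1)-c_2(a)\ge1.$$
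By (R2), $a$ is a best response of player 2 to every $z\in Z$. So we are done if $Z$ contains a best response of player 1 to $a$.

Suppose it does not. By (R1), $A(a)$ is a best response of player 1 to $a$, and it is strictly better than $a+1$. By (6), $a$ is steep for player 1. The minimality of $y$ forces $a=y$, and so $A(a)=a$. Hence $y$ is steep for both players, and $y$ is a best response of player 1 to $y$.

We may therefore repeat Case 2 with the players exchanged. Either it yields the required equilibrium, or $y$ is also a best response of player 2 to $y$. In the latter event, take $b=y=A(y)$. ∎

For $n$ players, name them so that players 1 and 2 have the two largest values of $\kappa_i$. Assign them $b$ and $A(b)$ as in Lemma 9, and assign quality $1$ to everyone else. Players 1 and 2 are paid according to $p$, also after a unilateral deviation, so neither can gain.

Since $b$ is steep for one of them, $\min\{\kappa_1,\kappa_2\}\le b$. Thus $\kappa_\ell\le b$ for every $\ell\ge3$. If such a player chooses $x$, she is paid $\mathbf 1\{x>b\}$. When $A(b)\ge2$, this is because two other players are active. When $A(b)=1$, it is because $b\le2$ and so $p(x,b)=\mathbf 1\{x>b\}$. Every $x>b$ costs her at least $1$, so she cannot gain either. The scheme is stable. ∎

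The winner-take-all term also controls mixed equilibria.

**Proposition 10.** *Suppose that $P_i(\mathbf q)=w\cdot\mathbf 1\{q_i>y_i\}+R_i(\mathbf q)$, where $w>0$, $y_i=\max_{j\ne i}q_j$, and $R_i$ is non-decreasing in $q_i$. If two players afford $k$, then in every mixed Nash equilibrium the top quality is below $k$ with probability at most $2/w$.*

*Proof.* Let $E$ be the event that the top quality is below $k$. Let either of the two players, $i$, replace her random choice $q_i$ by $\max\{q_i,k\}$. Her cost rises by at most $1$. Her payment never falls, and it rises by at least $w$ on $E_i=E\cap\{q_i\le y_i\}$. So $w\Pr[E_i]\le1$. The two events $E_i$ cover $E$. ∎

For $w=4$ and $R_i=0$, this is the guarantee for winner-take-all stated in Section 1.2. Scaling preserves stability, so four times the scheme of Theorem 6 has the same guarantee and is also stable. By Theorem 4, stable schemes cannot have this guarantee with a budget independent of $Q$.

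## 4 Three or More Competing Players

When a third player affords the benchmark quality, the dependence on $Q$ disappears.

**Theorem 11.** *For $3\le r\le n$, we have $2-4r/Q\le B_r\le2$.*

*Proof.* If the top quality is at least $2$ and at most two players choose it, pay each of them $1$. Make no other payments.

Suppose that three players afford $k$ and the top quality is below $k$. One of the three is unpaid and gains by moving to $k$. So the scheme is $r$-competitive.

For stability, order the players so that $\kappa_1\ge\dots\ge\kappa_n$. If $\kappa_2\ge2$, assign $\kappa_2$ to players 1 and 2, and quality $1$ to the rest. The first two have positive utility. They lose their payment by moving down and gain nothing by moving up. Any other player can be paid only by exceeding $\kappa_2$, which costs her at least $1$. If $\kappa_2=1$, assign $\min\{\kappa_1,2\}$ to player 1 and quality $1$ to the rest. Player 1 is best-responding, and becoming active costs every other player at least $1$.

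For the lower bound, we may assume $Q\ge3$. Take a stable, $r$-competitive scheme with budget $B$. For $i\le r$ and $q\ge2$, let $M_i(q)$ be the largest payment that player $i$ can obtain with a quality in $\{2,\dots,q\}$ when everyone else chooses $1$. By averaging, some $k\ge3$ satisfies
$$\sum_{i\le r}\bigl(M_i(k)-M_i(k-1)\bigr)\le\frac{rB}{Q-2}.$$
Suppose that $B/2+rB/(Q-2)<1$. Then we can choose $\theta>B/2$, $\beta>rB/(Q-2)$ and $\gamma>0$ such that
$$c(q)=\gamma(q-1)+\theta\,\mathbf 1\{q\ge2\}+\beta\,\mathbf 1\{q\ge k\}+(B+1)\,\mathbf 1\{q>k\}$$
satisfies $c(k)<1$.

In an equilibrium of $\Gamma_r(c)$, payments cover costs. So at most one player is active, and her quality is at most $k$. It is not $k$, since moving to her best-paid quality in $\{2,\dots,k-1\}$ would save at least $\beta$ and lose less. This contradicts $r$-competitiveness. Therefore
$$B\ge\frac{2(Q-2)}{Q-2+2r}\ge2-\frac{4r}Q.\qquad∎$$

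## 5 Open Problems and Further Directions

1. Determine the least budget of a $2$-competitive scheme that has the Finite Improvement Property for all costs. Our results place it between $2\alpha(Q)-14$ and $Q-1$.
2. Decide whether a constant budget suffices for $r=2$, for every effort scale, when costs have the product form $s_if_q$.
3. Find the analogous bounds for the total effort of all reviews.
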